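\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\LK}{\mathcal{L}_K}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\nxt}{next}

\begin{document}
\title{Thresholds for Regret Constraints in the Random Stable Marriage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how likely the constrained stable marriage problem is to have a solution when $n$ men and $n$ women have independent, uniformly random preference lists. The constraints are fixed in advance and form an acyclic system of comparisons such as ``Peter has a smaller regret than Paul.'' Let $p$ be the probability that a random ordering of the men obeys the system. With high probability, some stable matching satisfies the system if $p\ln n\to\infty$, and none does if $p\ln(1/p)\ln n\to0$. Both orders of magnitude are best possible. When each man occurs in a bounded number of comparisons, we give an explicit asymptotic formula for the probability. For $q$ disjoint comparisons it is $1-n^{-q/2^{q+1}}+o(1)$.

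These results come from a description of the lattice of stable matchings as it is seen by $k$ given men. For $k\le n^{1/500}$, their regret vectors form a chain with high probability. For $k\le(\ln n)^{1/7}$, this chain is with high probability the sequence of prefix minima of $k$ independent random permutations, with prefix lengths running from about $\ln n$ to about $n/\ln n$.
\end{abstract}

\section{Introduction}
We study when the constrained stable marriage problem has a solution. Garg \cite{garg} introduced this problem as an application of lattice-linear predicate detection. Its input is a stable marriage instance \cite{gs} with additional constraints. His leading example compares the {\em regrets} of two men, a man's regret being the position of his wife on his list. His algorithm $LLP$ returns the man-optimal stable matching that meets the constraints, or reports that there is none. A stable matching always exists, but one comparison may rule out all of them. How many comparisons can a typical instance afford?

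We answer this question for uniformly random preferences. The expected number of stable matchings is asymptotic to $e^{-1}n\ln n$ \cite{pittel89}. If every comparison halved this number, an instance could afford about $\log_2 n$ disjoint comparisons. The true threshold is $\log_2\ln n+\log_2\ln\ln n$.

Much is known about a single agent and about whole sides of a random instance. Knuth, Motwani and Pittel \cite{kmp} generate the stable partners of one agent as the successive best offers in a sequence of proposals. This is the closest earlier work, and we build on its idea. Pittel \cite{pittel92} shows that the number of these partners is asymptotically normal with mean about $\ln n$. He also shows that the total regrets of the two sides have product about $n^3$ in every stable matching. Ashlagi, Braverman and Zhao \cite{abz} show that the empirical distribution of regrets is nearly exponential in every stable matching. Kupfer \cite{kupfer} finds the average regrets that result when one woman acts strategically. Pittel \cite{pittel24} treats constraints of another kind, in which random pairs are inadmissible. Our question requires knowing which partners of several given men can occur {\em together}. We know of no earlier description of this joint structure.

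Our method has three steps. The first step is to traverse the lattice of stable matchings by eliminating rotations, revealing preferences only when they are needed. The second step is to show that this one traversal meets every regret vector that the given men can have. The third step is to show that these men receive proposals at almost the same pace, so that the rest of the instance serves only as a common clock. We obtain the following results, in which the men and the constraints are always chosen before the preferences are drawn.

First, we describe the regret vectors of $k$ men over all stable matchings. With high probability they form a chain if $k\le n^{1/500}$, and they are the prefix minima of independent random permutations if $k\le(\ln n)^{1/7}$.

Second, we treat every acyclic system of comparisons, of any size. The probability that it is satisfiable equals, up to $o(1)$, a hitting probability for independent Poisson processes. If a random ordering obeys the system with probability $p$, this hitting probability tends to $1$ when $p\ln n\to\infty$ and to $0$ when $p\ln(1/p)\ln n\to0$.

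Third, if each man occurs in a bounded number of comparisons, the probability is $1-n^{-\Phi}+o(1)$ for an explicit exponent $\Phi$. We also show that the threshold for realizing all $2^q$ outcomes of $q$ disjoint comparisons in one instance is $2^{q+1}=\log_2n$.

Section \ref{sec:model} defines the model and the traversal, and Section \ref{sec:count} gives the basic estimates. Sections \ref{sec:chain} and \ref{sec:prefix} describe the regret vectors. Section \ref{sec:threshold} treats general systems, and Section \ref{sec:bounded} treats systems of bounded degree. Section \ref{sec:conc} lists open questions.

\section{Regret Constraints and Rotations}
\label{sec:model}
There are $n$ men and $n$ women with complete, independent, uniformly random preference lists. We write $\ell=\ln n$ and assume that $n$ is large. An event holds {\em with high probability} (whp) if its probability tends to $1$. The {\em regret vector} $G$ of a matching gives the regret $G[m]$ of each man $m$. For a set $K$ of $k$ men, $\LK$ is the set of restrictions to $K$ of the regret vectors of all stable matchings.

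\begin{definition}[Comparison System]
A comparison system is a nonempty set $P$ of ordered pairs of men with no directed cycle. Its predicate is
$$B_P(G)\equiv\forall (a,b)\in P: G[a]<G[b].$$
It is {\em satisfiable} if $B_P$ holds in some stable matching. We write $K$ for the set of men who occur in $P$, and $p$ for the fraction of the $k!$ orderings of $K$ that obey $P$.
\end{definition}
The vectors satisfying $B_P$ are closed under componentwise minimum, so $B_P$ is lattice-linear in the sense of \cite{garg}.

We use rotations from the women's side. Given a stable matching $M$, let $\nxt(w)$ be the first man on the list of $w$ who strictly prefers $w$ to his wife, if there is one. A {\em rotation exposed in $M$} is a cyclic sequence of couples $(m_1,w_1),\ldots,(m_r,w_r)$ of $M$ with $\nxt(w_i)=m_{i+1}$. {\em Eliminating} it marries each $w_i$ to $m_{i+1}$, which gives a stable matching in which these men are better off. We need two known facts.

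(F1) Every stable matching except the man-optimal one exposes a rotation. The rotations have a partial order whose linear extensions are exactly the elimination sequences from the woman-optimal to the man-optimal matching. The stable matchings are those obtained by eliminating an order ideal \cite{il,gi}. In particular, two rotations with a common man are comparable, because the order of his wives is forced.

(F2) Whp, in the man-optimal matching, the total regret of the men is $(1+o(1))n\ell$ and that of the women is $(1+o(1))n^2/\ell$ \cite{pittel89}. The same holds with the sexes exchanged.

Our traversal, $Sweep$, is shown in Fig.~\ref{fig:sweep}. It is a form of Gusfield's search for rotations \cite{gusfield}. Ashlagi, Kanoria and Leshno \cite{akl} analyze a similar search in unbalanced markets. In Phase 2 each man is {\em idle}, on a stack, or {\em retired}, and $M$ changes only through eliminations.

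\begin{figure}[htb]
{\small
\fbox{\begin{minipage}{0.94\columnwidth}
{\bf Phase 1.} Compute the woman-optimal matching $M$ by the Gale-Shapley algorithm, always letting the lowest-numbered free woman propose. Declare all men idle.

\smallskip
{\bf Phase 2.} Repeat until all men are retired:
\begin{enumerate}
\item If the stack is empty, push the idle man whose wife has the lowest number.
\item Let $w$ be the wife of the top man. While the last man she proposed to does not strictly prefer her to his wife, and her list is not exhausted, she proposes to the next man on her list.
\item If $\nxt(w)$ is undefined or retired, retire all men on the stack and empty it. If he is idle, push him. If he is on the stack, pop him and all men above him, eliminate their rotation, and declare them idle.
\end{enumerate}
\end{minipage}}}
\caption{Algorithm $Sweep$\label{fig:sweep}}
\end{figure}

A proposal is a {\em record} if its receiver prefers the proposer to all his earlier proposers. The {\em base} of a rotation is its lowest man on the stack.

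\begin{lemma}\label{lem:sweep}
(a) In Phase 2, no man who precedes the last proposal of $w$ on her list prefers her to his wife. The wife of an idle man made her last proposal to him.\\
(b) $Sweep$ ends at the man-optimal matching.\\
(c) Just before a proposal of Phase 2, an idle man is married to his best proposer, and a man on the stack to his best or second best. At any time, a woman is the best proposer of at most two men.\\
(d) Every elimination is triggered by a new proposal. Every push is triggered by a record, or is made on an empty stack, or pushes the base of the rotation just eliminated.
\end{lemma}
\begin{proof}
(a) Both claims hold after Phase 1. They persist because men only improve, and an elimination marries each of its women to the last man she proposed to. Thus step 2 finds $\nxt(w)$. Also, each man on the stack remains $\nxt$ of the wife of the man below him, so step 3 eliminates an exposed rotation.

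(b) Once the husband of $w$ retires, $\nxt(w)$ is undefined or retired, so it never changes again. If defined, it was either higher on the same stack or retired earlier. Hence the final matching exposes no rotation.

(c) Suppose $m$ prefers a proposer $w$ to his wife. By (a), her last proposal went to $m$, we have $m=\nxt(w)$, and her husband is not idle. If her husband is retired, so is $m$. If he is the top man, no proposal is due. Otherwise $m$ is directly above him on the stack. This proves the first claim. It also shows that $w$ can be the best proposer only of her husband and of the last man she proposed to.

(d) After a push, the wife of the top man cannot find $\nxt(w)$ without a new proposal, by (a). After an elimination, the wife of the new top man made her last proposal to the base, who is now idle. Finally, by (c), a new proposal pushes an idle man iff it is a record.
\end{proof}

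\section{Counting Proposals}
\label{sec:count}
The {\em time} after $j$ proposals, counting both phases, is $u=j/n$. Let $d_m(u)$ be the number of proposals received by $m$, and $g_w(u)$ the number made by $w$.

Let $\xi_m(i)$ be the position on the list of $m$ of his $i$th proposer. When $Sweep$ ends, complete $\xi_m$ with the remaining women in numerical order. Each position can be drawn when it is first needed, so the $\xi_m$ are independent uniform permutations of $\{1,\ldots,n\}$. We call $i$ a {\em record index} of $m$ if $\xi_m(i)$ is smaller than all earlier entries. These events are independent and have probabilities $1/i$.

The {\em history} consists of the proposals made so far and each man's relative ranking of his proposers. It determines the next proposer $w$. Given the history, she picks each untried man $m$ with probability $1/(n-g_w)$, which we call the {\em weight} of the step. Her relative rank among his $d_m+1$ proposers is then uniform.

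The following inequality is standard.
\begin{lemma}\label{lem:mart}
Let $C$ be a running sum of indicators, and let its compensator $A$ be the running sum of their conditional probabilities given the past. For $0<\epsilon\le1$ and $x>0$, with probability at least $1-2e^{-x}$ we have $|C-A|\le\epsilon A+x/\epsilon$ at all times.
\end{lemma}
\begin{proof}
For $\lambda=\pm\epsilon$, the process $\exp(\lambda C-(e^\lambda-1)A)$ is a nonnegative supermartingale. It ever exceeds $e^x$ with probability at most $e^{-x}$. Now use $e^\lambda-1\le\lambda+\lambda^2$.
\end{proof}

\begin{lemma}\label{lem:rough}
Whp the following hold throughout $Sweep$.\\
(a) $(u+1)/\ell^2\le d_m(u)+1\le\ell^2(u+1)$ for all $m$.\\
(b) Each man receives at most $\ell^2$ records, and each woman makes at most $\ell^5$.\\
(c) $g_w(u)\le\ell^7(u+1)$ for all $w$.\\
(d) At most $n^{0.96}$ women ever have $g_w>n/2$, and at most $n/\ell^{30}$ ever have $g_w>n/\sqrt\ell$.\\
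(e) For each set $S$ of at least $\sqrt n$ men, fewer than $\sqrt n$ women have more than $3/4$ of $S$ in the first half of their lists.
\end{lemma}
\begin{proof}
Let $H(g)=\sum_{0\le i<g}1/(n-i)$. Then $g/n\le H(g)\le2\ell g/n$, by convexity. The total weight up to time $u$ is $\sum_wH(g_w)\le2\ell u$. Grouping the steps by the dyadic range of $u+1$ gives
\begin{equation}\label{eq:weight}
\sum_{\text{steps}}\frac{\text{weight}}{u+1}\le8\ell^2.
\end{equation}
The compensator $A_m$ of $d_m$ is the total weight of the steps whose proposer had not yet tried $m$. Hence
\begin{equation}\label{eq:comp}
u-\sum_{w\text{ has tried }m}\frac{g_w}{n}\le A_m(u)\le\sum_wH(g_w).
\end{equation}

(a) By (\ref{eq:comp}), $u-d_m\le A_m\le2\ell u$. By Lemma \ref{lem:mart} with $\epsilon=1/2$, with probability at least $1-2e^{-x}$ we always have
\begin{equation}\label{eq:rough}
(u-4x)/3\le d_m(u)\le3\ell u+2x.
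\end{equation}
Take $x=2\ell$ and a union bound over the men. For $u+1\le\ell^2$ the lower bound in (a) is trivial. We use the same $\epsilon$ and $x$ in (b) and (c).

(b) For men, apply Lemma \ref{lem:mart} to the record indices. A woman holds at most two unbeaten records, by Lemma \ref{lem:sweep}(c). By (a), a step beats one of them with probability at most $2\ell^2/(u+1)$ times its weight. By (\ref{eq:weight}) and Lemma \ref{lem:mart}, she makes $O(\ell^4)$ records.

(c) By (a), the compensator of her number of records is at least $g_w(u)/(\ell^2(u+1))$. By Lemma \ref{lem:mart}, it is $O(\ell^4)$.

(d) Run the Gale-Shapley algorithm with the men proposing. By (F2), whp it lasts beyond time $0.8\ell$. Use (\ref{eq:rough}) with the sexes exchanged and $x=\ell/20$. The probability that the run lasts this long and $w$ gets fewer than $\ell/5$ proposals is at most $2n^{-1/20}$. A group of $\lfloor\ell/10\rfloor$ successive proposers misses the first $\theta n$ places on her list with probability $O(n^{-\theta/10})$.

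If each of her first two groups meets these places, then she rejects some man in these places. He prefers her to all his stable wives, so $g_w\le\theta n$ throughout $Sweep$, by Lemma \ref{lem:sweep}(a). Apply Markov's inequality with $\theta=1/2$ and with $\theta=1/\sqrt\ell$.

(e) For $|S|=s$, a given woman has this property with probability at most $e^{-s/8}$, by Hoeffding's inequality for sampling without replacement. With $r=\lceil\sqrt n\rceil$, the union bound is $\sum_{s\ge r}n^{s+r}e^{-sr/8}=o(1)$.
\end{proof}

Let $\mathcal{E}$ be the event of Lemma \ref{lem:rough}. Number the records of Phase 2 as $1,2,\ldots$ in the order in which they are made. We now show that a long list of records cannot avoid a large set of men.

\begin{lemma}\label{lem:hit}
Fix $j\ge1$, $s\ge\sqrt n$, and a set $J$ of at least $n^{0.97}$ integers greater than $j$. Let $S$ be a set of men determined by the history at record $j$. The probability that $\mathcal{E}$ holds, $|S|\ge s$, and all records in $J$ occur and go to men outside $S$ is at most $\exp(-s|J|/(8n\ell^4))$.
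\end{lemma}
\begin{proof}
Suppose $|S|\ge s$. Call a step after record $j$ {\em good} if the bounds of Lemma \ref{lem:rough}(a) hold just before it and the proposer has at least $|S|/4$ untried men in $S$. This is determined by the history. Given that a good step is a record, it goes to an untried man $m$ with probability proportional to $1/(d_m+1)$. It therefore goes to $S$ with probability at least $\pi=s/(4n\ell^4)$.

On $\mathcal{E}$, at most $(n^{0.96}+\sqrt n)\ell^5\le|J|/2$ records in $J$ are not good. So the event requires that the first $\lceil|J|/2\rceil$ good records in $J$ all miss $S$. This has probability at most $(1-\pi)^{|J|/2}$.
\end{proof}

\section{The Chain of Regret Vectors}
\label{sec:chain}
In an arbitrary instance, $\LK$ can be far from a chain. For example, if the men of $K$ lie in $k$ separate submarkets with two stable matchings each, it is a Boolean lattice. We now rule out such behavior in a random instance. Let
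$$h=\lceil n^{0.97}\rceil,\qquad R=h\ell^5,\qquad L=\lceil n^{0.99}\rceil.$$

\begin{lemma}\label{lem:stack}
Whp the stack always has fewer than $3h$ men, and there are at most $R$ rotations.
\end{lemma}
\begin{proof}
Let $S_j$ be the lowest $h$ men on the stack when record $j$ is made, if there are that many. By Lemma \ref{lem:hit}, whp there is no such $j$ for which the next $h$ records all miss $S_j$.

Suppose the height reaches $3h$, and consider the period since it last equaled $h$. In this period the lowest $h$ men stay fixed. They receive no record, since a record would pop its receiver. By Lemma \ref{lem:sweep}(d), each push in the period is triggered by a record or directly follows an elimination, which lowered the height. So the period contains at least $2h-1\ge h+1$ records, a contradiction.

By Lemmas \ref{lem:sweep}(c) and \ref{lem:rough}(a), a step now triggers an elimination with probability at most $6h\ell^2/(u+1)$ times its weight. Apply (\ref{eq:weight}) and Lemma \ref{lem:mart}.
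\end{proof}

A record {\em belongs to} a rotation if it pushes a man who is then popped by the elimination of that rotation. Such a record is {\em useful}. For useful records $i<j$, write $i\lhd j$ if the rotation of $i$ equals or precedes that of $j$ in the partial order of (F1). This relation is transitive. The {\em cutoff} is the first moment at which at least $L$ men are retired. The stack is empty at that moment.

\begin{lemma}\label{lem:thin}
Whp the following hold.\\
(a) If $I$ and $J$ are sets of at least $L$ useful records and $\max I<\min J$, then $i\lhd j$ for some $i\in I$ and $j\in J$.\\
(b) At most $L$ useful records are made after the cutoff.
\end{lemma}
\begin{proof}
Call a subset of $\{1,\ldots,n^2\}$ {\em simple} if it is a union of at most $2R$ intervals. There are $\exp(O(n^{0.97}\ell^6))$ simple sets. We claim that, if there are at most $R$ rotations, the records belonging to any family of rotations form a simple set.

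Suppose that record $j$ belongs to $\rho$ and record $j+1$ does not. Let $m$ be the man pushed by $j$. The next change to the stack is not a retirement. If it is an elimination, then $m$ is the top man of $\rho$. Otherwise record $j+1$ pushes a man directly above $m$. That man is popped before $m$, as the base of another rotation. Each rotation has one top man and one base, so there are at most $2R$ such $j$. This proves the claim.

(a) Apply Lemma \ref{lem:hit} to all pairs of simple sets $I',J'$ of size at least $L$ with $\max I'<\min J'$. Take $S$ to be the receivers of $I'$ and $s=L/\ell^2$, as Lemma \ref{lem:rough}(b) allows. The bound for each pair is $\exp(-n^{0.98}/(8\ell^6))$. So whp, for every such pair of sets of records, some man receives a record in both.

Given $I$ and $J$, let $I'$ consist of the records up to $\max I$ that belong to the rotations of $I$. Let $J'$ consist of the records from $\min J$ on that belong to the rotations of $J$. Both sets are simple. Hence some man is popped first by a rotation of $I$ and later by a rotation of $J$. By (F1), the former precedes the latter.

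(b) Apply Lemma \ref{lem:hit} to all $j$ and all simple sets $J$ of at least $L$ later records. Take $S$ to be the men retired before record $j$ and $s=L$. The union bound is again $o(1)$. Useful records never go to retired men, so fewer than $L$ of them follow the first record after the cutoff.
\end{proof}

We next pass from large sets to single records. The following is a weak form of the Tur\'an-type bounds for partial orders of Fox, Pach and T\'oth \cite{fpt}, with a direct proof.

\begin{lemma}\label{lem:pairs}
Whp only $O(n^{1.995}\ell^4)$ pairs $i<j$ of useful records fail to satisfy $i\lhd j$.
\end{lemma}
\begin{proof}
Renumber the useful records $1,\ldots,N$, where $N\le n\ell^2$, and let $D=\lceil n^{0.995}\rceil$. Say that a set {\em reaches} $j$ if it contains some $i\lhd j$. Call $i\le\tau$ {\em slow at $\tau$} if at least $L$ records beyond $\tau+D$ are not reached by $\{i\}$. We claim that fewer than $L$ records are slow at $\tau$.

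Suppose $F_0$ is a set of $L$ slow records. We find $F_t\subseteq F_0$ of size at most $\lceil L/2^t\rceil$ that reaches all but fewer than $L$ of the records beyond $\tau+3Lt$. For $t=0$, this is Lemma \ref{lem:thin}(a). The set $F_t$ reaches more than $2L$ of the next $3L$ records, so one of its halves reaches at least $L$ of them. By Lemma \ref{lem:thin}(a) applied to these records, and by transitivity, that half serves as $F_{t+1}$. For $t=\lceil\log_2L\rceil$ we have $|F_t|\le1$ and $3Lt\le D$, which contradicts slowness.

There are at most $2ND$ pairs with $j-i\le2D$. For any other pair, let $\tau$ be the least multiple of $D$ with $\tau\ge i$, so that $j>\tau+D$. At most $L(N/D+1)$ records $i$ are slow at their own $\tau$. Every other $i$ fails for fewer than $L$ such $j$. The total is at most $2ND+NL(N/D+2)$.
\end{proof}

Let $u_0$ be the time at which Phase 1 ends, and $u_1$ the time of the cutoff. For $u\ge u_0$ and $m\in K$, let
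$$Y(u)[m]=\min\{\xi_m(i): i\le d_m(u)\}.$$

\begin{theorem}\label{thm:chain}
Let $K$ be a given set of at most $n^{1/500}$ men. Whp $\LK$ is a chain whose consecutive elements differ in one coordinate, and
$$\LK=\{Y(u): u_0\le u\le u_1\},$$
where $u_0=(1+o(1))\ell$ and $u_1=(1+o(1))n/\ell$.
\end{theorem}
\begin{proof}
Call a man {\em exceptional} if he is ever a base, is retired by the cutoff, or receives a useful record after the cutoff. Whp there are at most $R+(L+3h)+L=O(L)$ such men. Call two distinct men an {\em exceptional pair} if they are ever on the stack together, or receive useful records $i<j$ without $i\lhd j$. Whp there are $O(n\ell^2)$ pushes, by Lemma \ref{lem:sweep}(d). So there are $O(n^{1.995}\ell^4)$ exceptional pairs, by Lemmas \ref{lem:stack} and \ref{lem:pairs}.

$Sweep$ never uses the names of the men. By symmetry, $K$ contains an exceptional man or pair with probability
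$$O(kn^{-0.01}+k^2n^{-0.005}\ell^4)+o(1)=o(1).$$
Assume that it contains neither.

A man of $K$ is never a base. By Lemma \ref{lem:sweep}(d), each of his rotations therefore has a useful record that pushed him, and this record precedes the cutoff. Hence the rotations that meet $K$ are pairwise comparable, and each contains exactly one man of $K$. Every order ideal meets this chain of rotations in an initial segment. By (F1) and Lemma \ref{lem:sweep}(b), $\LK$ is exactly the chain of vectors that $Sweep$ passes through.

Now let $m\in K$ receive a record in Phase 2 before the cutoff. He is not retired, and he is not on the stack, since he would then become a base. So he is pushed. He is popped by an elimination before the cutoff, and before any other man of $K$ is pushed. This elimination marries him to the proposer. Thus the vectors that $Sweep$ passes through are the values of $Y$ on $[u_0,u_1]$.

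Finally, $nu_0$ is the women's total regret in the woman-optimal matching. At the cutoff, every man who is not exceptional is idle and has his final wife. By Lemma \ref{lem:sweep}(a), $nu_1$ is within $O(Ln)$ of the women's total regret in the man-optimal matching. Now apply (F2).
\end{proof}

\section{Regret Vectors as Prefix Minima}
\label{sec:prefix}
The coordinates of $Y$ still depend on each other through the counts $d_m$. We now replace all these counts by one number. For $m\in K$, let
$$X(d)[m]=\min\{\xi_m(i): i\le d\}.$$
For example, if two permutations begin with $5,3,6,1$ and $4,6,2,5$, then $X$ begins with $(5,4)$, $(3,4)$, $(3,2)$, $(1,2)$. We call $[\ell^{20},n/\ell^{20}]$ the {\em middle range}.

\begin{lemma}\label{lem:clock}
Suppose that $k\le2\ell^2$ and $u$ runs over the middle range, or that $k\le\ell^{1/7}$ and $u$ runs over $[u_0,u_1]$. Whp each $Y(u)$ equals $X(d)$ for some $d=(1+o(1))u$, uniformly in $u$, and $Y$ skips no value of $X$.
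\end{lemma}
\begin{proof}
We may assume that $\ell/2\le u\le2n/\ell$. Let $\eta(u)=\ell^{-8}$ in the middle range and $\eta(u)=\ell^{-1/3}$ elsewhere. If $\beta$ women have $g_w>\theta n$, where $\theta\le1/2$, then (\ref{eq:comp}) gives
$$u-\theta d_m-\beta\le A_m\le(1+2\theta)u+2\ell\beta.$$
For $u\le n/\ell^{20}$, take $\theta=\ell^{-12}$; then $\beta=0$ by Lemma \ref{lem:rough}(c). For larger $u$, take $\theta=\ell^{-1/2}$; then $\beta\le u/\ell^{10}$ by Lemma \ref{lem:rough}(d). Apply Lemma \ref{lem:mart} with $(\epsilon,x)=(\ell^{-8},\ell)$ and with $(\epsilon,x)=(\ell^{-1/3},\ell^{1/3})$. Whp, for all $u$ and all $m\in K$, the count $d_m(u)$ lies in the window $(1\pm O(\eta(u)))u$.

Whp no such window contains two record indices of men of $K$, counted with multiplicity. Indeed, two such indices $d\le d'$ satisfy $d'-d=O(\eta(u)d)$, and for given men they occur with probability $1/(dd')$. Summing, the expected number of such pairs is $O(k^2\ell^{-7})$ for the middle range. It is $O(k^2\ell^{-1/3}\ln\ell)$ for the remaining times.

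Let $d^-$ and $d^+$ be the least and greatest of the counts $d_m(u)$ for $m\in K$. At most one record index lies in $(d^-,d^+]$, so $Y(u)$ is $X(d^-)$ or $X(d^+)$. Each proposal adds at most one record, so no value is skipped.
\end{proof}

\begin{theorem}\label{thm:prefix}
Let $K$ be a given set of at most $(\ln n)^{1/7}$ men. Whp
$$\LK=\{X(d): d_0\le d\le d_1\}$$
for some $d_0=(1+o(1))\ln n$ and $d_1=(1+o(1))n/\ln n$. For fixed $k$, we may take $d_0=\lceil\ln n\rceil$ and $d_1=\lfloor n/\ln n\rfloor$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:chain} and Lemma \ref{lem:clock}. For fixed $k$, the expected number of record indices within a factor $1+o(1)$ of $\ell$ or of $n/\ell$ is $o(1)$.
\end{proof}

\section{Threshold for Constrained Stable Matching}
\label{sec:threshold}
Comparisons depend only on the order of the regrets, which lets us pass to a model that does not involve $n$. Give each man of $K$ an independent Poisson process of unit intensity on $(0,\infty)^2$. The two coordinates of a point are its {\em arrival time} and its {\em height}. Let $V(u)[m]$ be the least height among the points of $m$ that arrive by time $u$. Define
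$$Q_P(t)=\Pr\big(\exists u\in[1,e^t]: B_P(V(u))\big).$$
Multiplying times and dividing heights by $v$ preserves the model. So any interval $[v,ve^t]$ gives the same probability, and we call $t$ its {\em log-length}. For each $u$, the vector $uV(u)$ is distributed as a vector $W$ of independent exponential variables of mean $1$. The times at which one coordinate of $V$ changes form a Poisson process of intensity $du/u$ \cite{dwass}.

\begin{definition}[Exit Rate]
Let $f_b(G)=\max\{G[a]:(a,b)\in P\}$, with $\max\emptyset=0$, and let $\sigma(G)=\sum_{b\in K}f_b(G)$. The exit rate of $P$ is
$$\Phi=\EE\big[\sigma(W)\,\ind\{B_P(W)\}\big].$$
\end{definition}
An {\em exit} is a time at which $B_P(V(u))$ turns from true to false. While $B_P$ holds, an exit occurs exactly when some $b$ gets a point below $f_b(V(u))$. This happens at rate $\sigma(V(u))$. The expected number of exits in $[1,e^t]$ is therefore $\int_1^{e^t}(\Phi/u)\,du=\Phi t$.

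\begin{lemma}\label{lem:Q}
For every comparison system and every $t>0$,\\
(a) $p\le1/k$ and $\Phi\le p\ln(1/p)$;\\
(b) $Q_P(t)\le p+\Phi t$;\\
(c) $Q_P(t)\ge1-6/(pt)$.
\end{lemma}
\begin{proof}
(a) A minimal subset of $P$ that covers $K$ is a disjoint union of stars, with $k_i\ge2$ men in the $i$th star. A star fixes the position of its center among its men. So $p\le\prod_i1/k_i\le1/k$.

Next, $\Pr(W[b]>x)=e^{-x}$. Integrating out the men in reverse topological order gives $\EE[e^{\sigma(W)}\ind\{B_P(W)\}]=1$. (This is Stanley's transfer map \cite{stanley} in probabilistic form.) Jensen's inequality, conditional on $B_P(W)$, gives $e^{\Phi/p}\le1/p$.

(b) If $B_P$ holds somewhere in the interval, then it holds at the end or there is an exit.

(c) For an integer $d$, let $I_d$ be the indicator of $B_P(V(d))$. It is a symmetric function of the $d$ independent, identically distributed unit time strips before $d$. For such a function of $d'$ variables, the conditional expectation given $d\le d'$ of them has at most $d/d'$ times its variance \cite{dks}. Hence $\mathrm{Cov}(I_d,I_{d'})\le p\sqrt{d/d'}$. Sum $I_d$ over the $T\ge t$ powers of two in $[1,e^t]$. The sum has mean $pT$ and variance at most $6pT$. Apply Chebyshev's inequality.
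\end{proof}

To couple the two models, take the least height of the points of $m$ in each time strip $(i-1,i]$ for $i\le n$. Let $\xi_m(i)$ be the rank of the $i$th of these $n$ numbers. This gives the $\xi_m$ their correct joint distribution.

\begin{lemma}\label{lem:order}
Let $D\le n/2$. With probability $1-O(k^2(D/n)^{1/3})$, for all integers $1\le d\le D$ the coordinates of $X(d)$ are distinct and in the same order as those of $V(d)$.
\end{lemma}
\begin{proof}
Fix $d$ and two men $a,b$, and put $y=(d/n)^{1/3}$. The variable $U_m=1-e^{-V(d)[m]}$ has density at most $d$ and mean at most $1/d$. So $|U_a-U_b|\le y/d$ with probability at most $2y$.

Given $V(d)$, the variables $X(d)[m]-1$ are independent binomials with parameters $n-d$ and $U_m$. If $|U_a-U_b|>y/d$, a tie or a wrong order requires $X(d)[a]-X(d)[b]$ to deviate from its conditional mean by at least $ny/(2d)$. Its conditional variance has mean at most $2n/d$. By Chebyshev's inequality, this case has probability at most $8y$.

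The first failure for $a,b$ occurs at a record index of one of them. The event that $d$ is such an index has probability at most $2/d$, and it is independent of $(V(d),X(d))$. Now sum $20y/d$ over $d\le D$ and over all pairs.
\end{proof}

\begin{theorem}\label{thm:limit}
Uniformly over all comparison systems $P$ on the $n$ men,
$$\Pr(P\text{ is satisfiable})=Q_P(\ln n)+o(1).$$
In particular, whp $P$ is satisfiable if $p\ln n\to\infty$, and whp it is not satisfiable if $p\ln(1/p)\ln n\to0$.
\end{theorem}
\begin{proof}
First let $k\le2\ell^2$. Let $\mathcal{M}$ be the event that $B_P(Y(u))$ holds for some $u$ in the middle range. Apply Lemma \ref{lem:clock}, and Lemma \ref{lem:order} with $D=2n/\ell^{20}$. Outside an event of probability $o(1)$, $\mathcal{M}$ implies $B_P(V(d))$ for some $d\in[1,n]$. Likewise, $\mathcal{M}$ follows from $B_P(V(u))$ for some $u\in[2\ell^{20},n/(2\ell^{20})]$. Here $u$ may be real, because whp $V$ changes at most once in each unit strip beyond $\ell^{20}$. Thus
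$$Q_P(\ell-41\ln\ell)-o(1)\le\Pr(\mathcal{M})\le Q_P(\ell)+o(1).$$
By Theorem \ref{thm:chain}, whp $\mathcal{M}$ implies that $P$ is satisfiable. If $p\ge\ell^{-1/8}$, both sides of the claimed formula therefore tend to $1$, by Lemma \ref{lem:Q}(c).

Suppose $p<\ell^{-1/8}$. Then $Q_P(41\ln\ell)=o(1)$ by Lemma \ref{lem:Q}(a,b), so $\Pr(\mathcal{M})=Q_P(\ell)+o(1)$. It remains to exclude the other times in $[u_0,u_1]$. Choose $P'\subseteq P$ with $k'\le\ell^{1/7}$ men and $p'\le\ell^{-1/8}$. Either $P$ itself qualifies, or we add its comparisons one at a time until $k'>\ell^{1/7}-2$ and use $p'\le1/k'$.

Apply Lemmas \ref{lem:clock} and \ref{lem:order} to the men of $P'$, with $D=2n/\ell$. Whp, if $B_P(Y(u))$ holds at a time of $[u_0,u_1]$ outside the middle range, then $B_{P'}(V(d))$ holds for some $d$ in $[1,2\ell^{20}]$ or in $[n/(2\ell^{20}),n]$. This has probability at most $2Q_{P'}(21\ln\ell)=o(1)$.

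If $k>2\ell^2$, choose $P'\subseteq P$ with $\ell^2\le k'\le2\ell^2$. Then $p'\le\ell^{-2}$, so $Q_{P'}(\ell)=o(1)$. Both sides of the formula are $o(1)$ for $P'$, and hence for $P$. The last sentence of the theorem follows from Lemma \ref{lem:Q}.
\end{proof}

For example, require Peter to have a smaller regret than each of $k-1$ other men. Then $p=1/k$ and $\Phi=(k-1)/k^2<p$. Whp this is possible if $k/\ln n\to0$, and impossible if $k/\ln n\to\infty$. So the first condition in Theorem \ref{thm:limit} has the best possible order.

{\bf Remark.} By Theorem \ref{thm:prefix} and Lemma \ref{lem:order}, whp two given men have different regrets in every stable matching. So the constraint of equal regrets, also considered in \cite{garg}, whp has no solution.

\section{Constraints of Bounded Degree}
\label{sec:bounded}
When no man occurs in many comparisons and $k$ is large, $V$ rarely returns to $B_P$ soon after an exit. The exits then behave like a Poisson process. We prove this by the standard method of counting last exits and splitting time into blocks.

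\begin{theorem}\label{thm:poisson}
Fix $\Delta$. Uniformly over all comparison systems in which each man occurs in at most $\Delta$ comparisons,
$$\Pr(P\text{ is satisfiable})=1-n^{-\Phi}+o(1).$$
\end{theorem}
\begin{proof}
Consider any sequence of such systems. Along a subsequence with $k$ bounded, both sides tend to $1$. So assume $k\to\infty$. By Theorem \ref{thm:limit} and the monotonicity of $Q_P$, it suffices to show that $Q_P(\lambda/\Phi)\to1-e^{-\lambda}$ for each fixed $\lambda>0$.

The system contains $\mu\ge k/(2\Delta)$ disjoint comparisons, so $p$ and $\Phi$ are exponentially small in $k$. Every symmetric function of $W$ is independent of the order of its coordinates. Since $\sigma(W)\ge\min W$, this gives
$$\Phi\ge p/k\ge1/(k\cdot k!).$$

Let $t=k^3$. We first show that $Q_P(t)=(1+o(1))\Phi t$. The upper bound is Lemma \ref{lem:Q}(b). Call an exit at $u$ {\em final} if $B_P$ stays false on $[u,ue^t]$. The interval $[1,e^t]$ contains at most one final exit. Hence $Q_P(t)\ge\Phi t\Pr^*(\text{the exit is final})$, where $\Pr^*$ is the law of an exit rescaled to time $1$. Under this law, the vector just before the exit has density $\sigma\ind\{B_P\}/\Phi$ relative to $W$. One coordinate is then lowered, and later points are fresh Poisson points.

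Let $\delta=1/(8\Delta)$. Call a vector {\em typical} if no coordinate exceeds $k^{1/4}$ and at most $\mu/2$ coordinates are below $\delta$. The expected number of coordinates of $W$ below $\delta$ is at most $\mu/4$. By a Chernoff bound, $W$ is atypical with probability $O(ke^{-k^{1/4}})$. When $B_P$ holds, $\sigma(W)\le\sum_mW[m]$. By symmetry, the vector before the exit is atypical with probability at most
$$\frac p\Phi\,\EE\Big[\sum_mW[m]\,\ind\{W\text{ is atypical}\}\Big]=o(1).$$

Condition on a typical vector and on the exit itself. Some comparison $(a,b)$ is now violated, and it stays violated until $V[a]$ changes. This happens before time $1+k^{-1/2}$ with probability at most $k^{-1/4}$.

Now fix $u\ge1+k^{-1/2}$. At least $\mu/2-1$ of the disjoint comparisons $(a',b')$ have $V(1)[a']\ge\delta$. Such a comparison fails at time $u$ if the lowest point that its two men get during $(1,u]$ belongs to $b'$ and is below $\delta$. These events are independent, and each has probability at least $\delta k^{-1/2}/2$. So $B_P(V(u))$ has probability at most $e^{-c\sqrt k}$, where $c>0$ depends only on $\Delta$.

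Each coordinate of $V(u)$ is at most an exponential variable of mean $1/(u-1)$. Count exits as in Lemma \ref{lem:Q}(b) and use the Cauchy-Schwarz inequality. The probability that $B_P$ holds somewhere in $[1+k^{-1/2},e^t]$ is at most
$$e^{-c\sqrt k}+e^{-c\sqrt k/2}\int_{1+k^{-1/2}}^{e^t}\frac{2k}{u-1}\,du=o(1).$$
Thus the exit is final with probability $1-o(1)$, as required.

Let $g=k^2$. Split an interval of log-length $\lambda/\Phi$ into $r=\lfloor\lambda/(\Phi(t+g))\rfloor$ blocks of log-length $t$, each preceded by a gap of log-length $g$, and a remainder. By Lemma \ref{lem:Q}(b), $B_P$ holds in a gap or in the remainder with probability at most
$$r(p+\Phi g)+p+\Phi(t+g)=o(1).$$
In each block, recompute $V$ from the points that arrive in that block and its gap. This changes $V$ only if some man's lowest point at the start of the block arrived before the gap. That has probability at most $ke^{-g}=o(\Phi t)$. The recomputed blocks are independent, and each meets $B_P$ with probability $(1+o(1))\Phi t$. Since $\Phi t\to0$ and $r\Phi t\to\lambda$, the theorem follows.
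\end{proof}

For a prescribed order on $k$ men, $\sigma(W)$ is the sum of all coordinates but the largest whenever $B_P(W)$ holds. Hence $\Phi=(k-\sum_{i\le k}1/i)/k!$.

For $q$ disjoint comparisons, $\EE[W[a]\ind\{W[a]<W[b]\}]=1/4$ gives $\Phi=q/2^{q+1}$. Therefore
$$\Pr(P\text{ is satisfiable})=1-n^{-q/2^{q+1}}+o(1),$$
and the transition occurs at $q=\log_2\ln n+\log_2\ln\ln n+O(1)$. Here $\Phi=p\ln(1/p)/(2\ln2)$, so the second condition in Theorem \ref{thm:limit} also has the best possible order.

Finally, we ask when one instance can serve every request about $q$ given pairs. An {\em orientation} chooses, in each pair, the man who must have the smaller regret.

\begin{theorem}\label{thm:cover}
Fix $\epsilon\in(0,1)$, and let $q$ disjoint pairs of men be given. If $2^{q+1}\le(1-\epsilon)\log_2n$, then whp all $2^q$ orientations are satisfiable. If $2^{q+1}\ge(1+\epsilon)\log_2n$, then whp some orientation is not.
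\end{theorem}
\begin{proof}
By monotonicity, we may take the largest $q$ in the first case and the smallest in the second. Then $q\to\infty$ and $q=O(\ln\ell)$. Apply Theorem \ref{thm:prefix} and Lemma \ref{lem:order}, passing to real times as in Theorem \ref{thm:limit}. Whp every orientation that $V$ takes in a fixed interval of log-length $\ell-41\ln\ell$ is satisfiable, and every satisfiable orientation is taken by $V$ in $[1,n]$.

On the time scale $\ln u$, the lowest point of each pair changes at rate $1$, and the owner of the new point is a fair coin. So the orientation performs a simple random walk on the $q$-cube, with steps at rate $q/2$. Whp this walk needs $(1+o(1))2^q\ln2^q$ steps to visit every vertex \cite{aldous}. These steps take time $(1+o(1))2^{q+1}\ln2$. Compare this with $\ell=\ln2\cdot\log_2n$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}
Seen by a few given men, the lattice of stable matchings of a uniformly random instance is whp a chain of prefix minima. This determines, up to $o(1)$, the probability that an acyclic system of regret comparisons can be met. Our results are asymptotic, and we have not optimized the exponents $1/500$ and $1/7$.

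Several questions remain. For systems of unbounded degree, we have no closed form for $Q_P$. Is $\Phi\ln n\to\infty$ always enough for satisfiability whp? How large can $k$ be before $\LK$ stops being a chain? What are the corresponding thresholds for constrained market clearing prices with random valuations?

\end{document}
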